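\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumerate,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Lam}{\boldsymbol{\lambda}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\sm}{\mathrm{sm}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Shift monodromy of fiber product multiparameter eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fiber product homotopy method gives each equation of a $k$-parameter eigenvalue problem its own copy of the eigenvalue and deforms the linear equations that identify the copies. We ask what happens when only the constant terms of these linear equations move. One then intersects translates of $k$ fixed hypersurfaces in $\C^k$, and the number $N$ of intersection points can be far below the number of paths in the original method. Assume that the $k$ determinants are irreducible and that no $m$ of them, $0<m<k$, depend on only $m$ linear forms in the parameters. For $k\ge3$ we prove that the monodromy group is the full symmetric group on the $N$ solutions. No genericity, smoothness, or condition at infinity is required, so singular problems are included. For $k=2$ the same holds if the two curves have no common point at infinity, and it can fail otherwise. We also prove a Bertini irreducibility theorem for translates of fewer than $k$ hypersurfaces, under the analogous hypotheses.
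\end{abstract}

\maketitle

\section{Introduction}

A multiparameter eigenvalue problem (MEP) is, geometrically, the problem of intersecting $k$ hypersurfaces in $\C^k$. One is given $k\ge2$ square matrices
\[
H_i(\Lam)=A_{i0}-\lambda_1A_{i1}-\dots-\lambda_kA_{ik},\qquad i=1,\dots,k,
\]
and seeks $\Lam\in\C^k$ and nonzero vectors $\xv_i$ with $H_i(\Lam)\xv_i=0$; see \cite{Atkinson}. The eigenvalues $\Lam$ are the common points of the hypersurfaces
\[
X_i\coloneqq\{f_i=0\},\qquad f_i\coloneqq\det H_i .
\]
We write $d_i=\deg f_i$ and assume throughout that \emph{each $f_i$ is irreducible}. Our proofs work for arbitrary irreducible polynomials, so in a reducible problem they may be applied to each choice of factors.

Rodriguez, Du, You, and Lim \cite{RDYL} give the $i$th equation its own copy $\Lam_i$ of the eigenvalue and impose the $k(k-1)$ linear equations $\Lam_1=\dots=\Lam_k$. Their fiber product homotopy leaves the matrices alone, deforms these linear equations, and tracks $d_1\cdots d_k$ paths. Both the linear parts and the constant terms move. A still more economical deformation would move the constant terms only.

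\begin{definition}
For $v=(v_1,\dots,v_k)$ with $v_i\in\C^k$, the \emph{shifted fiber product MEP} is
\begin{equation}\label{eq:shift}
H_i(\Lam_i)\xv_i=0,\quad i=1,\dots,k,\qquad \Lam_1-v_1=\dots=\Lam_k-v_k .
\end{equation}
Let $N$ be its number of solutions $(\Lam_1,\dots,\Lam_k)$ for general $v$. The \emph{shift monodromy group} consists of the permutations of these solutions obtained by tracking them along loops in $v$.
\end{definition}

Shifts do not disturb the problem at infinity, so $N$ can be much smaller than $d_1\cdots d_k$. One solution of one shifted problem comes for free: pick a point $v_i$ on each $X_i$. This is the setting for solving by monodromy \cite{DHJLLS}. It raises the question of whether so small a family permutes the solutions in every possible way, or preserves some hidden structure of the given MEP.

There is one evident source of structure. If $m$ of the equations involve only $m$ linear combinations of the parameters, they can be solved first. Let $L_i$ be the smallest space of linear forms in which $f_i$ is a polynomial, and put $L_I=\sum_{i\in I}L_i$.

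\begin{definition}
The MEP is \emph{indecomposable} if $\dim L_I>|I|$ for every nonempty proper subset $I$ of $\{1,\dots,k\}$.
\end{definition}

We will show that with three or more parameters there is no other source of structure.
\begin{itemize}
\item For $k\ge3$, every indecomposable MEP with irreducible determinants has shift monodromy group $\Sym_N$ (Theorem~\ref{thm:main}). The $X_i$ may be singular, may be equal to one another, and may meet in any way at infinity.
\item For $k=2$, the same holds provided that $X_1$ and $X_2$ have no common point at infinity. This proviso cannot be dropped (Example~\ref{ex:dihedral}).
\item Under these hypotheses, if the MEP itself has $N$ regular eigenvalues, then moving a single constant term already produces all their permutations (Corollary~\ref{cor:one}).
\item General translates of $m<k$ irreducible hypersurfaces have irreducible intersection whenever $\dim L_I>|I|$ for all nonempty $I\subseteq\{1,\dots,m\}$ (Theorem~\ref{thm:bertini}).
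\end{itemize}

We compare these results with three lines of earlier work.
\begin{enumerate}[\upshape (i)]
\item Harris's \emph{uniform position theorem} \cite{Harris80} gives the symmetric group when all coefficients of the linear equations vary. Our group is that of one prescribed linear projection of $X_1\times\dots\times X_k$. Projections with smaller groups are rare for curves \cite{PS} and do not occur for general hypersurfaces \cite{Cifani}, but such results do not decide the matter for a given variety and a given center.
\item For \emph{sparse systems with general coefficients}, Esterov \cite{Esterov} proved that the group is symmetric if there is no closed subsystem and the supports affinely generate the lattice. Khovanskii \cite{Khovanskii} proved the corresponding irreducibility theorem. Our condition on the $L_I$ is modeled on theirs, but our polynomials are fixed and arbitrary.
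\item For \emph{general translates}, Kleiman \cite{Kleiman} proved transversality, and Debarre \cite{Debarre} proved connectedness theorems in abelian varieties. We know of no earlier determination of the monodromy group for translates of arbitrary hypersurfaces in $\C^k$, where solutions can escape to infinity.
\end{enumerate}

We follow the strategy of Harris \cite{Harris79}, which is to prove double transitivity and then find a transposition. As in \cite[Section~4]{HRS}, double transitivity is a statement about a fiber product. After the preliminaries in Sections~\ref{sec:shift} and \ref{sec:normals}, we study the difference map of one hypersurface in Section~\ref{sec:diff}. The rescaling argument of Lemma~\ref{lem:arr} is what controls ramification coming from infinity. We treat the fiber product in Section~\ref{sec:fib} and the transposition in Section~\ref{sec:group}.

\section{Shift homotopy}\label{sec:shift}

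Let $V=\C^k$, and let $\A=V^k/V$ be the quotient by the diagonal. Let $\cX=X_1\times\dots\times X_k$ be the multiparameter eigenvalue variety of \cite{RDYL}. We write its points as $(p_1,\dots,p_k)$. The solutions of \eqref{eq:shift} form a fiber of the projection
\[
\sigma\colon\cX\to\A ,
\]
whose source and target both have dimension $k(k-1)$. A solution is \emph{regular} if $df_1(p_1),\dots,df_k(p_k)$ are linearly independent. It then determines the eigenvectors up to scale.

A general fiber consists of $N$ regular solutions. Regular solutions persist under small shifts, so no fiber has more than $N$ of them. Over the dense Zariski open set $U\subseteq\A$ where there are exactly $N$, they form a covering. The shift monodromy group is the monodromy group of this covering. For a hypersurface $X\subseteq V$, we write $X_\infty\subseteq\PP(V)$ for its set of points at infinity.

\begin{proposition}\label{prop:count}
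We have $N\le d_1\cdots d_k$, with equality if and only if $X_1,\dots,X_k$ have no common point at infinity. For almost every $v$, each regular eigenvalue of the MEP is the endpoint of exactly one of the $N$ paths over $(1-t)v$, $0\le t<1$.
\end{proposition}

\begin{proof}
Translation fixes the points at infinity. If none is common to all $X_i$, B\'ezout's theorem gives equality. Otherwise the projective intersection has a component at infinity. The degrees of all its components sum to at most $d_1\cdots d_k$ \cite[Example~8.4.2]{Fulton}, so the inequality is strict. For almost every $v$ the half-open segment lies in $U$, and the last claim follows from the implicit function theorem.
\end{proof}

\begin{example}\label{ex:six}
Let $k=3$ and let each $H_i$ be a translate of
\[
\begin{bmatrix}\lambda_1&-1&0\\0&\lambda_2&-1\\-1&0&\lambda_3\end{bmatrix},
\]
whose determinant is $\lambda_1\lambda_2\lambda_3-1$. Subtracting the first cubic from the other two leaves a cubic and two quadrics. For general shifts these meet at infinity only in the three coordinate points. Each is a double point of the cubic and counts twice. Thus $N=12-6=6$, whereas $d_1d_2d_3=27$. In particular, square-free determinants alone do not make the bound in \cite[Proposition~3.3]{RDYL} tight.
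\end{example}

\section{Normals and covers}\label{sec:normals}

\subsection{Normals}

Let $X=\{f=0\}\subseteq V$ be an irreducible hypersurface with smooth locus $X^\sm$ and normalization $\widetilde X$. Let $\Gamma_X\subseteq V^*$ be the closure of the union of the lines $\C\,df(p)$, $p\in X^\sm$. This is an irreducible cone, and we let $L_X$ be its span. Then
\begin{equation}\label{eq:stab}
L_X^\perp=\{w:\partial_wf=0\}=\{w:X+w=X\}.
\end{equation}
Indeed, $\partial_wf$ has smaller degree than $f$, so it vanishes on $X$ only if it is zero. Also $X+w=X$ implies $X+\mathbb{Z}w=X$ and hence $X+\C w=X$. Thus $L_{X_i}=L_i$, and $X$ is a hyperplane exactly when $\dim L_X=1$. We write $\Gamma_i=\Gamma_{X_i}$.

We call $X$ \emph{developable} if $\dim\Gamma_X=2$. Near a general point, the normal can then be written $\nu(s)$ for one local function $s$ on $X$. The function $h=\nu(s)\cdot p$ satisfies $dh=(\nu'(s)\cdot p)\,ds$, so it depends only on $s$. Hence $X$ is swept out by the affine subspaces
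\begin{equation}\label{eq:ruling}
\nu(s)\cdot p=h(s),\qquad \nu'(s)\cdot p=h'(s),
\end{equation}
which are parallel to $(\mathsf T_\nu\Gamma_X)^\perp$.

We use Rado's theorem in its defect form \cite{Rado,Perfect}. Given nonempty subsets $E_1,\dots,E_m$ of a vector space, the largest rank of a family $e_j\in E_j$ is
\[
\min_{J\subseteq\{1,\dots,m\}}\Bigl(\dim\spn\bigcup\nolimits_{j\in J}E_j+m-|J|\Bigr).
\]
If the $E_j$ are irreducible varieties, a general family attains this rank.

\begin{lemma}\label{lem:normals}
Let the MEP be indecomposable. Then $N\ge1$. General vectors $\nu_i\in\Gamma_i$, $i=2,\dots,k$, span a hyperplane $\tau^\perp$ of $V^*$. If $S_i=\spn\{\nu_j:j\ne1,i\}$, then
\[
S_i+L_1=V^*,\qquad \mathsf T_{\nu_i}\Gamma_i\not\subseteq\tau^\perp,\qquad i=2,\dots,k .
\]
The rational map $(\nu_2,\dots,\nu_k)\mapsto\tau\in\PP(V)$ is dominant.
\end{lemma}

\begin{proof}
Any $k-1$ of the $L_i$ span $V^*$. By Rado's theorem, general normals to $X_1,\dots,X_k$ are independent, so $\sigma$ is dominant and $\tau$ is well defined.

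Let $l\in\{1,i\}$. For $J$ disjoint from $\{1,i\}$ we have $\dim L_{J\cup\{l\}}\ge|J|+2$. Rado's theorem in $V^*/L_l$ therefore gives $S_i+L_l=V^*$. For $l=i$, it follows that the irreducible cone $\Gamma_i$ projects dominantly to the plane $V^*/S_i$. Its general tangent space projects onto that plane and so is not contained in $\tau^\perp$. Finally, $\nu_i\cdot d\tau=-d\nu_i\cdot\tau$, and the $k-1$ right-hand sides can be prescribed independently. So $d\tau$ maps onto $V/\C\tau$.
\end{proof}

\subsection{Covers}

By a \emph{cover} of an affine space we mean its normalization $Y$ in a finite extension $K$ of its function field. The branch locus is empty or a hypersurface. Above a general point of an irreducible hypersurface $B$, the cover has the local form
\[
(b,t)\mapsto(b,t^e),
\]
where $b$ is a system of coordinates on $B$. A small loop around $B$ acts on the fiber with the various indices $e$ as its cycle lengths. Let $v$ be the coordinate vector of the affine space.

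\begin{lemma}\label{lem:pole}
Let $R\subseteq Y$ be a prime divisor over $B$. Let $D$ be a $\C$-derivation of $K$ such that $Dv$ is regular along $R$ and is not tangent to $B$ at a general point of $R$. If $s\in K$ has a pole along $R$, then so does $Ds$.
\end{lemma}

\begin{proof}
Locally $D=\beta_0t^{1-e}\partial_t+\sum_j\beta_j\partial_{b_j}$, with all coefficients $\beta$ holomorphic and $\beta_0$ a unit. So $D$ turns a pole of order $a>0$ into one of order $a+e$.
\end{proof}

We will also use the following observation. Suppose that $Y$ comes from a generically finite dominant morphism from a normal affine variety $Y'$. If the coordinates of $Y'$ have no pole along $R$, then the birational morphism $Y'\to Y$ has an inverse near a general point of $R$. We may then regard $R$ as a divisor of $Y'$.

\section{Difference maps}\label{sec:diff}

In this section $X\subseteq V$ is an irreducible hypersurface of degree $d\ge2$. Its \emph{difference map}
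\[
\delta\colon X\times X\to V,\qquad \delta(p,q)=p-q,
\]
is dominant, because two general tangent hyperplanes are not parallel. An \emph{intermediate cover} is a cover $Z\to V$ with $\C(V)\subseteq\C(Z)\subseteq\C(X\times X)$. By normality, $\delta$ then factors through a morphism $\widetilde X\times\widetilde X\to Z$. The largest intermediate cover is the \emph{Stein factor} $Z_X$. Its points over a general $w$ correspond to the irreducible components of $\delta^{-1}(w)\cong X\cap(X+w)$.

\begin{lemma}\label{lem:arr}
An intermediate cover that is branched only along hyperplanes has degree one.
\end{lemma}

\begin{proof}
Let $Z$ be unbranched outside the union $\cA$ of distinct hyperplanes $\{\xi_a=c_a\}$. We will find a line through the origin over which the covering is connected and has a section.

\emph{Step 1: Connectedness.} We claim that for general $\tau$ the set
\[
Q_\tau=\{(p,q)\in X\times X:p-q\in\C^*\tau\}
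\]
is irreducible. Pirola and Schlesinger \cite{PS} proved that the projection of an irreducible plane curve of degree $d\ge2$ from a point outside it has monodromy group $\Sym_d$, with finitely many exceptional points. Apply this to a general plane section of $X$ and a general point on its line at infinity. It follows that for general $\tau$ the finite projection $X\to V/\C\tau$ has monodromy group $\Sym_d$. Every component of $Q_\tau$ has dimension at least $k-1$ and so dominates $V/\C\tau$. Double transitivity of $\Sym_d$ now gives the claim.

The image of $X^\sm\times X^\sm$ in $Z$ contains the whole preimage of some dense open set $V^\circ\subseteq V\setminus(\cA\cup\{0\})$. The preimage of $V^\circ\cap\C\tau$ is thus the image of an open subset of $Q_\tau$. Hence $Z$ is connected over $\C\tau\setminus\cA$ for general $\tau$.

\emph{Step 2: Rescaling.} Let $C$ be the intersection of $X$ with $k-2$ general quadrics. This curve is irreducible, meets $X^\sm$, and lies in no hyperplane. The tangent directions of $X$ are dense in $\PP(V)$, so Step~1 applies to the tangent direction $\tau$ at a general point $q\in C$. Fix such a point, and let $\overline C$ be the smooth projective model of $C$. For $t\in\C^*$, consider
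\[
\varphi_t\colon\overline C\setminus P_t\to V\setminus\cA,\qquad \varphi_t(p)=t(p-q).
\]
Here $P_t$ consists of the points at infinity and the solutions in $\overline C$ of the equations
\begin{equation}\label{eq:punct}
\xi_a(p)=\xi_a(q)+c_a/t .
\end{equation}
The map $\varphi_1$ lifts to $Z$, since it factors through $\delta$.

We show that no punctures collide at $t=1$. The points at infinity and the solutions with $c_a=0$ do not depend on $t$. Let $c_a\ne0$. Since $\xi_a$ is nonconstant on $\overline C$ and $q$ is general, the solutions of \eqref{eq:punct} at $t=1$ are simple and are not at infinity. Suppose that for general $q$ one of them also solves the equation with index $a'\neq a$. Then the two hyperplanes meet, so $\xi_a$ and $\xi_{a'}$ are independent. The closure of the plane curve $(\xi_a,\xi_{a'})(C)$ is invariant under translation by $(c_a,c_{a'})\ne0$, so it is a line. This puts $C$ in a hyperplane, a contradiction.

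Thus the curves $\overline C\setminus P_t$ form a topological fiber bundle over a cofinite subset of $\C^*$ that contains $1$. This subset is connected, and the existence of a lift is invariant under homotopy. So $\varphi_t$ lifts for all but finitely many $t$.

\emph{Step 3: The limit.} Parametrize $C$ near $q$ by $p(z)=q+z\tau+O(z^2)$. As $t\to\infty$, the map $u\mapsto\varphi_t(p(u/t))$ tends to $u\mapsto u\tau$ uniformly on compact sets. Restrict both maps to a compact deformation retract of $\{u:u\tau\notin\cA\}$. For large $t$ they are homotopic in $V\setminus\cA$. Hence $Z$ has a section over $\C\tau\setminus\cA$, and by Step~1 its degree is one.
\end{proof}

To study the other branch components, we restrict the second point to a curve.

\begin{lemma}\label{lem:escape}
Let $C\subseteq X$ be an irreducible curve such that $\delta\colon X\times C\to V$ is dominant. In the resulting cover, let $R$ be a prime divisor over a hypersurface $B$. If $q$ has a pole along $R$, then some point at infinity of $C$ lies in $\PP(L_B^\perp)$.
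\end{lemma}

\begin{proof}
The divisor $R$ maps to a place at infinity of $C$, with direction $\theta$, say. Choose a linear form $\ell$ with $\ell(\theta)=1$ and put $s=\ell(q)$. At this place $s$ has a pole and $dq/ds$ has the value $\theta$. Let $D$ be the derivation with $Dp=0$ and $Ds=1$. Then $D(p-q)=-\theta$ on $R$. By Lemma~\ref{lem:pole}, $\theta$ is tangent to $B$ at a general point.
\end{proof}

\begin{proposition}\label{prop:branch}
Let $B$ be a branch component of $Z_X$ that is not a hyperplane. Then $\dim L_X=2$ and $L_B=L_X$. If $k=2$, then also $B_\infty\subseteq X_\infty$.
\end{proposition}

\begin{proof}
Let $R\subseteq Z_X$ be a prime divisor ramified over $B$. Translations by $L_X^\perp$ lift to $X\times X$ by acting on $p$, so they preserve each branch component. Hence $L_B\subseteq L_X$. As $\dim L_B\ge2$, the first assertion will follow once we exclude $\dim L_X\ge3$. Assume, then, that $\dim L_X\ge3$. Note that if a curve $C$ as in Lemma~\ref{lem:escape} meets $X^\sm$, its cover factors through $Z_X$ and so is branched along $B$.

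Suppose first that $X$ is developable. Take a general $\nu\in\Gamma_X$ and a general $\theta\in(\mathsf T_\nu\Gamma_X)^\perp$. By \eqref{eq:ruling}, $X$ contains a line $C$ of direction $\theta$ that meets $X^\sm$. Since $\theta\notin L_X^\perp$, the map $X\times C\to V$ is dominant. Translations along $\theta$ lift to $X\times C$, so $\theta\in L_B^\perp$. Thus $L_B\subseteq\mathsf T_\nu\Gamma_X$, and equality holds by dimension. It follows that $\Gamma_X$ lies in the plane $L_B$, a contradiction.

Now suppose that $\dim\Gamma_X\ge3$. Let $\Sigma\subseteq\widetilde X\times\widetilde X$ be the set of points that are singular or at which $d\delta$ is not surjective. We claim that $\Sigma$ contains no divisor. A divisor in $\Sigma$ dominating both factors would consist of pairs with parallel tangent hyperplanes. For general $p$, however, this condition on $q$ has codimension $\dim\Gamma_X-1\ge2$. Any other divisor is $E\times\widetilde X$, up to exchanging the factors. A general tangent space to the image of $E$ in $V$ has dimension $k-2$, and it would lie in every tangent hyperplane of $X$. This is impossible as $\dim L_X\ge3$, and the claim follows.

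Let $C$ be a general plane section of $X$, with preimage $\widetilde C\subseteq\widetilde X$. Then $\Sigma$ meets $\widetilde X\times\widetilde C$ in codimension at least two. The points at infinity of $C$ lie on a general line, which misses $\PP(L_B^\perp)$. In the cover defined by $X\times C$, take a prime divisor over $R$. By Lemma~\ref{lem:escape}, neither $q$ nor $p$ has a pole along it. It is therefore a divisor of $\widetilde X\times\widetilde C$, and its general point is outside $\Sigma$. At this point the composite $\widetilde X\times\widetilde X\to Z_X\to V$ is a submersion. But the point maps to a general point of $R$, where $Z_X\to V$ is not a submersion. This contradiction proves the first assertion.

Finally let $k=2$. By Lemma~\ref{lem:escape} with $C=X$, we may regard $R$ as a curve in $\widetilde X\times\widetilde X$. As $R$ is ramified, the normal $\xi$ of $B$ annihilates the image of $d\delta$, so $\xi\cdot dp=\xi\cdot dq=0$ on $R$. At a place of $R$ over a point of $B_\infty$, one of $p,q$ has a pole. At a pole of a meromorphic curve, the tangent direction tends to the point at infinity. Applied to that function and to $p-q$, this shows that the point of $B_\infty$ lies in $X_\infty$.
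\end{proof}

\section{Fiber products}\label{sec:fib}

Let $X_1,\dots,X_m\subseteq V$ be irreducible hypersurfaces, $m\le k$, and let
\[
W\coloneqq\{(p_1,\dots,p_m,q_1,\dots,q_m):p_i,q_i\in X_i,\;p_1-q_1=\dots=p_m-q_m\}.
\]
This variety is a fiber product in two ways. It is the fiber square of $X_1\times\dots\times X_m\to V^m/V$, and it is the fiber product of the $m$ difference maps over $V$. Let $w\colon W\to V$ be the common difference.

\begin{proposition}\label{prop:pairs}
Assume that $\dim L_I>|I|$ for all $I\subseteq\{1,\dots,m\}$ with $0<|I|<k$. If $m=k=2$, assume also that the curves have no common point at infinity. Then exactly one component of $W$ dominates $V$, and it has dimension $k+m(k-2)$. There is no other component, except for the diagonal when $m=k$.
\end{proposition}

\begin{proof}
Counting equations shows that every component of $W$ has dimension at least $k+m(k-2)$. Let $W_0\subseteq V$ be the closure of the image of a component, and let $I=\{i:W_0\subseteq L_i^\perp\}$. By \eqref{eq:stab}, the fiber over a general point of $W_0$ has dimension at most $m(k-2)+|I|$. Hence
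\[
k-|I|\le\dim W_0\le k-\dim L_I .
\]
So either $I=\varnothing$ and $W_0=V$, or $|I|=k$ and $W_0=\{0\}$. The first case gives the stated dimension, and the second gives the diagonal.

Let $\pi$ be the fundamental group of the complement in $V$ of the branch loci of $Z_{X_1},\dots,Z_{X_m}$. It acts on their fibers $F_1,\dots,F_m$, and the components of $W$ that dominate $V$ correspond to its orbits on $F_1\times\dots\times F_m$. Let $\pi^{(i)}$ be the normal subgroup generated by small loops around those branch components of $Z_{X_i}$ that are not hyperplanes. The $\pi$-set $F_i/\pi^{(i)}$ defines an intermediate cover branched only along hyperplanes. So $\pi^{(i)}$ is transitive on $F_i$, by Lemma~\ref{lem:arr}.

Suppose that $Z_{X_i}$ and $Z_{X_j}$, $i\ne j$, share a branch component that is not a hyperplane. By Proposition~\ref{prop:branch}, we get $\dim L_{\{i,j\}}=2$ if $k\ge3$, and a common point at infinity if $k=2$. Both are excluded. Thus $\pi^{(i)}$ acts trivially on $F_j$ for $j\neq i$, and $\pi$ is transitive on the product.
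\end{proof}

\begin{theorem}\label{thm:bertini}
Let $X_1,\dots,X_m\subseteq\C^k$ be irreducible hypersurfaces, $m<k$, with $\dim L_I>|I|$ for every nonempty $I\subseteq\{1,\dots,m\}$. Then for general $v_1,\dots,v_m$, the intersection $(X_1+v_1)\cap\dots\cap(X_m+v_m)$ is irreducible of dimension $k-m$.
\end{theorem}

\begin{proof}
By Rado's theorem, general normals are independent, so $X_1\times\dots\times X_m\to V^m/V$ is dominant. If its general fiber were reducible, the pairs of points on one component and the pairs on different components would give different components of $W$. But $W$ is irreducible by Proposition~\ref{prop:pairs}.
\end{proof}

\section{Shift monodromy group}\label{sec:group}

In Lemmas~\ref{lem:unique}--\ref{lem:cusp} we assume that the MEP is indecomposable and that, if $k=2$, the curves have no common point at infinity. Let $\widetilde{\cX}=\widetilde X_1\times\dots\times\widetilde X_k$, and let $Y\to\A$ be the cover defined by $\sigma$. We look for a hypersurface in $\A$ around which the monodromy is a transposition.

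\subsection{Branch divisor}

A covector on $\A$ is a tuple $(\xi_1,\dots,\xi_k)$ of elements of $V^*$ with sum zero. Call an irreducible hypersurface $B\subseteq\A$ \emph{nondegenerate} if the entries of its normal at a general point $b$ span a hyperplane $\tau(b)^\perp$, and the map $\tau\colon B\dashrightarrow\PP(V)$ is dominant. The next lemma adapts the classical argument that a general tangent hyperplane has connected contact locus.

\begin{lemma}\label{lem:unique}
Let $R\subseteq\widetilde{\cX}$ be a prime divisor that dominates $X_2\times\dots\times X_k$ and is ramified over a nondegenerate hypersurface $B$. Then all points of $Y$ over a general $b\in B$ come from $\widetilde{\cX}$, and all the ramified ones have the same image in $\cX$.
\end{lemma}

\begin{proof}
Let $R'\subseteq Y$ be a prime divisor over $B$, with local coordinates $(b,t)$. Suppose that some $p_i$ has a pole along $R'$. The differences $p_i-p_j$ are regular, so
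\[
p_i=t^{-a}\bigl(u(b)+O(t)\bigr),\qquad i=1,\dots,k,
\]
with the same $a>0$ and $u\ne0$. In particular $[u]\in(X_1)_\infty$. Let $\eta_i$ be $df_i(p_i)$, rescaled to be regular and nonzero along $R'$.

Take any vector $y$ of rational functions, regular along $R'$, with $\eta_i\cdot y=0$. There is a derivation with $Dp_i=y$ and $Dp_j=0$ for $j\ne i$. Since $p_j$ has a pole, Lemma~\ref{lem:pole} gives $\xi_i\cdot y=0$ on $R'$. Hence $\xi_i$ is a multiple of $\eta_i$ on $R'$. The leading term of the identity $\eta_i\cdot\partial_tp_i=0$ then gives $\xi_i\cdot u=0$. This holds for every $i$, so $\tau=[u]\in(X_1)_\infty$, contrary to the dominance of $\tau$. Thus $R'$ is a divisor of $\widetilde{\cX}$.

Now let $R'$ be ramified. An equation of $B$ vanishes to order at least two along $R'$, so the covector $\sum_i\xi_i\cdot dp_i$ on $\widetilde{\cX}$ vanishes at its general point. As $\widetilde{\cX}$ is a product, each summand vanishes. The same applies to $R$.

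Let $(p_i(b))$ and $(p_i'(b))$ be the images in $\cX$ of local sections of $R\to B$ and $R'\to B$; we allow $R'=R$. The vector $w=p_i'-p_i$ does not depend on $i$, and $\xi_i\cdot dw=0$ for all $i$. So $dw$ takes its values in $\C\tau$.

We claim that $w$ is constant. If not, it maps $B$ locally onto a curve with tangent direction $\tau$, and so $\tau$ has rank at most one. For $k\ge3$ this contradicts dominance. For $k=2$, pass to a compact Riemann surface on which all these algebraic functions are meromorphic. At a pole of $w$, one of $p_i,p_i'$ has a pole for each $i$, and its derivative has direction $\tau$. The value of $\tau$ there is a point at infinity of both curves, which is excluded.

For $i\ge2$ the points $p_i(b)$ are Zariski dense in $X_i$, so $X_i+w=X_i$. Since $L_2+\dots+L_k=V^*$, we get $w=0$ from \eqref{eq:stab}.
\end{proof}

\subsection{Critical divisor}

We first try to make the $k$ hypersurfaces share a tangent line. Call the MEP \emph{exceptional} if $k\ge3$ and all $\Gamma_i$ equal the cone over one rational normal curve of degree $k-1$.

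\begin{lemma}\label{lem:fold}
If $N\ge2$ and the MEP is not exceptional, then the shift monodromy group contains a transposition.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:normals}, general points $p_2,\dots,p_k$, with normals $\nu_2,\dots,\nu_k$, have a unique common tangent direction $\tau$, and this direction is general. The projectivized tangent bundle $\PP(\mathsf TX_1^\sm)$ also dominates $\PP(V)$. Form the fiber product of these two maps over a dense open subset of $\PP(V)$ where both are flat. It consists of points of $\cX$ with $\tau\in\mathsf T_{p_1}X_1$. Each of its components $R$ dominates both factors and has dimension $k(k-1)-1$. On $R$, the kernel of $d\sigma$ is the line spanned by $(\tau,\dots,\tau)$.

\emph{Step 1: Each $R$ is ramified with index two over a hypersurface.} Up to a unit, the Jacobian determinant of $\sigma$ is $\partial_\tau f_1(p_1)$. Moving $p_1$ with velocity $\tau$ changes it at the rate $\partial_\tau^2f_1(p_1)$. This is nonzero at a general point of $R$, since $(p_1,\tau)$ is then a general tangent direction of a hypersurface that is not a hyperplane.

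In local coordinates, $\sigma$ therefore has the form $(y,t)\mapsto(y,g(y,t))$, where $g_t$ is a reduced equation of $R$. If $g_{tt}$ does not vanish identically on $R$, the claim follows. Otherwise $R$ is locally a union of lines $y=\mathrm{const}$, on each of which $\sigma$ is constant. The pairs of points on one such line form a submanifold of $W$ of dimension $k(k-1)$. It is not in the diagonal, so by Proposition~\ref{prop:pairs} it is Zariski dense in the only other component of $W$. That component then fails to dominate $\cX$, contrary to $N\ge2$.

\emph{Step 2: For some $R$, the linear relation among $\nu_1,\dots,\nu_k$ involves all $k$ normals.} Here $\nu_1$ is the normal at $p_1$. Since $\tau$ is general, the possible values of $\nu_1$ are dense in $\Gamma_1\cap\tau^\perp$. We need one that lies in none of $S_2,\dots,S_k$.

If $\dim\Gamma_1\ge3$, then $\Gamma_1\cap\tau^\perp$ is irreducible and spans $L_1\cap\tau^\perp$ \cite[Proposition~18.10]{HarrisAG}. The same is clear if $\dim L_1=2$. By Lemma~\ref{lem:normals}, each $L_1\cap S_i$ has codimension two in $L_1$, so a general $\nu_1$ will do. As we may renumber the equations, there remains the case where every $\PP\Gamma_i$ is a curve and none is a line. In this case $k\ge3$.

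Consider one of the $\deg\Gamma_1$ points of $\PP\Gamma_1\cap\PP\tau^\perp$. It is locally a holomorphic function of $\nu_2,\dots,\nu_k$. Write it as $\nu_1=\sum_{i\in I}c_i\nu_i$ with all $c_i\ne0$, and suppose that $2\le|I|\le k-2$. Put
\[
T_i=\mathsf T_{\nu_i}\Gamma_i,\qquad S=\spn\{\nu_i:i\in I\},\qquad M=S+T_1 .
\]
Then $\dim M\le|I|+1$. Varying $\nu_i$ alone shows that $T_i\subseteq M$ for $i\in I$. Since $T_i\not\subseteq S$ by Lemma~\ref{lem:normals}, we have $M=S+T_i$ for each $i\in I$.

Take distinct $i,j\in I$, and let $M'$ be spanned by $T_j$ and the $\nu_l$ with $l\in I\setminus\{i\}$. This space does not depend on $\nu_i$, and $T_i\subseteq M'+\C\nu_i$ for all nearby $\nu_i\in\Gamma_i$. So the image of $\Gamma_i$ in $V^*/M'$ lies in a line, which gives $L_i\subseteq M$. Moreover, $\nu_1$ lies in $L_I$ and moves in an open subset of $\PP\Gamma_1$, so $L_1\subseteq L_I\subseteq M$. Hence $\dim L_{I\cup\{1\}}\le|I|+1$, contrary to indecomposability.

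So either $|I|=k-1$ for one of these points, as we want, or each of them is one of $[\nu_2],\dots,[\nu_k]$. Assume the latter, and let $J=\{i:\Gamma_i=\Gamma_1\}$. A general $\nu_i$ lies in $\Gamma_1$ only if $i\in J$, so
\[
|J|-1\ge\deg\Gamma_1\ge\dim L_1-1=\dim L_J-1 .
\]
Indecomposability forces $|J|=k=\dim L_1$ and $\deg\Gamma_1=k-1$. Then $\PP\Gamma_1$ is a rational normal curve \cite[Proposition~18.9]{HarrisAG}, and the MEP is exceptional.

\emph{Step 3: The transposition.} Take $R$ as in Step~2, and let $B$ be the closure of $\sigma(R)$. The normal of $B$ consists of nonzero multiples of $\nu_1,\dots,\nu_k$, so $B$ is nondegenerate. A general point of $R$ is a smooth point of $\cX$. By Lemma~\ref{lem:unique}, it is the only ramified point in its fiber of $Y$, and its index is two.
\end{proof}

In the exceptional case, $k$ normals are dependent only if two of them are parallel. We use a cuspidal edge instead.

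\begin{lemma}\label{lem:cusp}
If $N\ge3$ and the MEP is exceptional, then the shift monodromy group contains a transposition.
\end{lemma}

\begin{proof}
Identify $V$ with the polynomials $P$ of degree less than $k$, in such a way that the rational normal curve is given by the functionals $\epsilon(t)\colon P\mapsto P(t)$. By \eqref{eq:ruling}, the tangent hyperplanes of $X_i$ are $P(t)=h_i(t)$ for an algebraic function $h_i$. Suppose that $k=3$ and every $h_i$ is a polynomial of degree at most two. Then the $X_i$ are translates of one quadric cone, the differences of their equations are linear, and $N\le2$. So after renumbering we may assume that $k\ge4$ or that $h=h_1$ satisfies $h'''\not\equiv0$.

Let $T$ be the open subset of the irreducible plane curve $\{(t,h(t))\}$ on which it is smooth and $t$ is a local coordinate. The smooth variety
\[
\widehat X_1=\{((t,h),P)\in T\times V:P(t)=h(t),\;P'(t)=h'(t)\}
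\]
maps birationally to $X_1$, with inverse given by the tangent hyperplane. Put $u=P''(t)-h''(t)$. The tangent vectors $(\dot t,\dot P)$ of $\widehat X_1$ are defined by
\begin{equation}\label{eq:tan}
\dot P(t)=0,\qquad \dot P'(t)+u\dot t=0 .
\end{equation}
Let $E=\{u=0\}$. Its tangent vectors also satisfy $\dot P''(t)+(P'''(t)-h'''(t))\dot t=0$. By our assumption, the coefficient of $\dot t$ is generically nonzero on $E$. So $E\to V$ is generically an immersion, and the normal space of its image $\overline E$ is spanned by $\epsilon(t)$ and $\epsilon'(t)$. In particular, $\widehat X_1\to\widetilde X_1$ is an isomorphism near a general point of $E$.

A general $P\in\overline E$ has only one preimage in $\widetilde X_1$. Indeed, any preimage is a general point of a divisor over $\overline E$. The normal direction extends regularly to it and annihilates $\mathsf T_P\overline E$. So this direction lies both on the rational normal curve and on its tangent line at $\epsilon(t)$, and it must be $\epsilon(t)$. Thus the birational map $\widetilde X_1\dashrightarrow\widehat X_1$, given by $((t,P(t)),P)$, is regular at all preimages and takes the same value at each. Hence they coincide.

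Let $R=E\times X_2\times\dots\times X_k$. At a general point, the parameters $t_1,\dots,t_k$ of the normals are distinct. By \eqref{eq:tan}, the Jacobian determinant of $\sigma$ is, up to a unit, $u$ times the Vandermonde determinant. So it vanishes simply along $R$.

By Hermite interpolation, the $k+1$ functionals $\epsilon(t_1),\epsilon'(t_1),\epsilon(t_2),\dots,\epsilon(t_k)$ span $V^*$, and their unique relation involves each of $\epsilon(t_2),\dots,\epsilon(t_k)$. Thus $\sigma|_R$ is generically an immersion onto a hypersurface $B$, and the ramification index is two. The entries of the normal of $B$ span $\tau^\perp$, where $\tau$ is the polynomial with roots $t_2,\dots,t_k$. So $B$ is nondegenerate. By Lemma~\ref{lem:unique} and the preceding paragraph, $Y$ has exactly one ramified point over a general point of $B$.
\end{proof}

\subsection{Symmetric group}

We can now prove our main result.

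\begin{theorem}\label{thm:main}
Consider an indecomposable $k$-parameter eigenvalue problem with irreducible determinants. If $k=2$, assume also that $X_1$ and $X_2$ have no common point at infinity. Then $N\ge1$ and the shift monodromy group is $\Sym_N$.
\end{theorem}

\begin{proof}
We have $N\ge1$ by Lemma~\ref{lem:normals}. The group is transitive because $\cX$ is irreducible, and this settles $N\le2$. Let $N\ge3$. The orbits on ordered pairs of distinct solutions correspond to the components of $W$, other than the diagonal, that dominate $\A$. By Proposition~\ref{prop:pairs} there is only one, so the group is doubly transitive. It contains a transposition by Lemmas~\ref{lem:fold} and \ref{lem:cusp}. Hence it contains every transposition.
\end{proof}

For instance, the three equal surfaces in Example~\ref{ex:six} give $\Sym_6$. Next, note that a line in $\A$ is described by $k(k-1)-1$ fixed linear equations and one more equation whose constant term is the parameter.

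\begin{corollary}\label{cor:one}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that the MEP has $N$ regular eigenvalues. For general $v$, every permutation of them is obtained by tracking the shifts $tv$ along some loop in $t\in\C$ based at $0$.
\end{corollary}

\begin{proof}
We have $0\in U$. By Zariski's theorem, for a general line $\ell$ through $0$, the map $\pi_1(\ell\cap U,0)\to\pi_1(U,0)$ is surjective.
\end{proof}

When no solutions are lost at infinity, indecomposability is also necessary.

\begin{corollary}
Let $k\ge2$, let the determinants be irreducible with all $d_i\ge2$, and suppose that $N=d_1\cdots d_k$. Then the shift monodromy group is $\Sym_N$ if and only if the MEP is indecomposable.
\end{corollary}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:count} and Theorem~\ref{thm:main}. Conversely, let $I$ be nonempty and proper with $\dim L_I\le|I|$. Since $N>0$, equality holds. Monodromy preserves the partition of the solutions by their images in $V/L_I^\perp$. By B\'ezout's theorem there are at most $\prod_{i\in I}d_i$ classes, each of size at most $\prod_{i\notin I}d_i$. As $N=d_1\cdots d_k$, both bounds are attained, and the group is imprimitive.
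\end{proof}

Lastly, the additional hypothesis for two parameters cannot be omitted.

\begin{example}\label{ex:dihedral}
Let $k=2$ and $X_2=-X_1$. The involution $(p_1,p_2)\mapsto(-p_2,-p_1)$ preserves $p_1-p_2$, so it commutes with the shift monodromy group. Take $f_1=\lambda_1^4-\lambda_2$ and $f_2=\lambda_1^4+\lambda_2$, which are determinants of $4\times4$ companion pencils. Write $p_1-p_2=(a,b)$, and let $y+a/2$ be the first coordinate of $p_1$. The shifted problem becomes
\[
2y^4+3a^2y^2+a^4/8=b .
\]
Its group is dihedral of order eight, although the MEP is indecomposable.
\end{example}

\section{Conclusions}

For an indecomposable MEP with irreducible determinants and $k\ge3$, moving only the constant terms of the fiber product equations (i) reaches every regular eigenvalue, (ii) requires fewer than $d_1\cdots d_k$ paths whenever the hypersurfaces have a common point at infinity, and (iii) realizes every permutation of the solutions of a general shifted problem. These statements concern exact paths; we have not estimated the cost of tracking them.

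Two features explain why $k=2$ is different: (a) a plane curve meets its own translate in a finite set, whereas a hypersurface with $\dim L_X\ge3$ meets its general translate in an irreducible variety; (b) a tangent direction in the plane varies in only one dimension, which allows several tangencies to persist together. For indecomposable two-parameter problems whose irreducible curves share a point at infinity, the only failures we know have $X_2$ equal to a translate of $-X_1$. We have not determined whether there are others.

\end{document}
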